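# Random Shallow ReLU Networks Approximate Value Functions and Their Gradients without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming often represents a value function by a shallow network whose input parameters are drawn at random and then frozen. Known bounds on the function and gradient errors involve norms of the unknown value function. They do not say whether a system with $n$ states can be handled with polynomially many neurons. We show that it can, if the input parameters are generated by a branching process on the interconnection graph. With high probability, one draw of $O(n\epsilon^{-p})$ neurons gives uniform function and gradient error $\epsilon$ on $[-1,1]^n$, simultaneously for all exponentially stable analytic closed-loop systems on that graph. The exponent $p$ and the implied constant depend on stability and analyticity bounds, but not on $n$. No small-gain condition, sparsity, noise, or discounting is needed. The same width suffices for optimal value functions of convex problems on graphs of polynomial growth. Conversely, features chosen without knowledge of the graph can require $n^{\Omega(\log n)}$ neurons for error $1/n$. Even for fully trained networks, $p$ cannot be universal, and analyticity cannot be weakened to smoothness.

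## I. Introduction

Many algorithms for continuous-time reinforcement learning use a value function model that is linear in its trained parameters. Their analysis assumes that fixed features approximate both the value function and its gradient uniformly [1], [2]. Lamperski and Salapaka [3], building on [4], showed that $m$ random ReLU features do so with error $O((\log(m)/m)^{1/2})$. Their constant depends on the Fourier decay, of order $n+3$, of the value function itself. They identify its size as the remaining obstacle. Faster mean-square rates are known in fixed dimension [5], but they do not address growth in $n$.

Existing bounds that avoid exponential growth in $n$ apply to other settings. Barron space methods treat Hamilton–Jacobi–Bellman equations with nondegenerate noise [6], [7], and their input parameters depend on the solution. For deterministic systems, there are deep network constructions based on compositional structure [8] or small-gain conditions [9]. Decaying sensitivity reduces a value function to a sum of functions on graph neighborhoods of radius $O(\log(1/\epsilon))$ [10]. Already on a planar grid, such neighborhoods have order $\log^2(1/\epsilon)$ nodes. Treating the local terms as generic smooth functions therefore does not give a width polynomial in $1/\epsilon$.

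Our main result is a width bound that is linear in $n$ and polynomial in $1/\epsilon$, for the architecture of [3] with a different sampling distribution. The hypotheses concern only the dynamics and the cost, and the distribution uses only the weighted graph. We also show that some such change is necessary: for sampling that ignores the graph, the constants in [3] cannot be made polynomial in $n$.

The proof deforms the closed-loop system to $\dot x=-x$, expands the value function in the deformation parameter, and sums this possibly divergent series by analytic continuation. The summation method is Barvinok's [11]. The closest use of it that we know is by Wild and Alhambra [12], for quantum dynamics over bounded times on graphs of bounded degree. Branching representations of nonlinear equations are also classical; see, e.g., [13]. The new ingredients are a deformation that remains stable over an infinite horizon, and an expansion that can be sampled on any weighted graph without knowing the dynamics.

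Section II proves the approximation theorem. Section III applies it to optimal control, Section IV gives lower bounds, and Section V concludes.

## II. Value Function and Gradient Approximation

### A. Background

*Notation.* The norm $\|\cdot\|$ without a subscript is the $\infty$-norm on $\mathbb R^n$ or $\mathbb C^n$, or the norm that it induces. The open complex $r$-neighborhood of a set $\mathcal K$ in this norm is $\mathcal D_r(\mathcal K)$. For a multi-index $\nu$ of degree $|\nu|$, $u_\nu$ is the coefficient of $x^\nu$ in the Taylor series of $u$ at the origin. The standard basis vectors are $e_j$. Random variables are bold, and $\sigma(u)=\max\{u,0\}$.

Let $\mathcal B=[-1,1]^n$. Errors are measured by
$$\mathcal E(u)=\max\Big\{\sup_{\mathcal B}|u|,\ \operatorname*{ess\,sup}_{\mathcal B}\|\nabla u\|_1\Big\}.$$
This dominates the Euclidean gradient error used in [3]. Cauchy estimates will always be applied along complex lines, so that they do not depend on $n$. For example, if $u$ is holomorphic and $|u|\le C$ on $\mathcal D_r(\{x\})$, then $\|\nabla u(x)\|_1\le C/r$.

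Fix a policy. Let $\dot x=F(x)$ be the closed-loop system, and let $\ell(x)$ be the running cost, including the cost of control. The value function is
$$V(x_0)=\int_0^\infty \ell(x_t)\,dt.$$

**Assumption 1.** $F(0)=0$, $\ell(0)=0$, and $\nabla\ell(0)=0$. There are $M\ge1$ and $\lambda\in(0,1]$ such that $\|x_t\|\le Me^{-\lambda t}\|x_0\|$ for all $x_0\in\mathcal B$ and $t\ge0$.

**Assumption 2.** There are $r\in(0,1]$ and $L>0$ such that $F$ and $\ell$ extend holomorphically to $\mathcal D_r(M\mathcal B)$, with $\|F\|\le L$ and $|\ell|\le L$ there.

Thus $\ell$ is scaled like a cost per subsystem. For the total cost, replace $\epsilon$ by $\epsilon/n$ below; the bounds stay polynomial.

The interconnection is described by probability distributions $\Pi_0,\ldots,\Pi_n$ on the nonzero multi-indices, which we call *templates*. Set $H(x)=F(x)+x$.

**Assumption 3.** There is $\kappa\ge1$ such that, for all $i$ and all $\nu\neq0$,
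$$|\ell_\nu|\le\kappa^{|\nu|}\Pi_0(\nu),\qquad |H_{i,\nu}|\le\kappa^{|\nu|}\Pi_i(\nu).$$

**Example (templates from a graph).** Let $\Gamma$ be any row-stochastic matrix of edge weights. To sample $\Pi_i$, choose a length $k\ge1$ with probability $2^{-k}$ and form a list $j_1,\ldots,j_k$. The first entry is drawn from row $i$ of $\Gamma$. Each later entry, with equal probability, repeats its predecessor or is a fresh draw from that row. Return $e_{j_1}+\cdots+e_{j_k}$. Set $\Pi_0=\frac1n\sum_{i=1}^n\Pi_i$. Grouping by the number $a$ of fresh draws gives
$$\sum_\nu\kappa^{|\nu|}\Pi_i(\nu)x^\nu=2\sum_{a\ge1}\Big(\sum_j\Gamma_{ij}\sum_{l\ge1}(\kappa x_j/4)^l\Big)^a.$$

Suppose that $\ell=\frac1n\sum_i\ell_i$, and that each $H_i$ and $\ell_i$ has the form $\varphi\big(\sum_j\Gamma_{ij}h_j(x_j)\big)$. Here $h_j:\mathbb R\to\mathbb R^D$ and $\varphi:\mathbb R^D\to\mathbb R$ may depend on $i$, vanish at $0$, and have Taylor coefficients of order $l$ bounded by $c^l$, with $c\ge1$. Comparing coefficients gives Assumption 3 with $\kappa=4c^2D$.

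When $\Gamma_{ii}\ge1/2$ and $|W_{ij}|=O(\Gamma_{ij})$, this covers the couplings $\tanh(\sum_jW_{ij}x_j)$ and $\sum_jW_{ij}\sin(x_j-x_i)$ on dense or sparse graphs. It also covers arbitrary analytic couplings among boundedly many neighbors, by taking each row of $\Gamma$ uniform on those neighbors.

### B. A Polynomial Width Result

Fix $\beta\in(0,1)$, for example $\beta=1/2$. The input parameters $(\boldsymbol\alpha,\mathbf b)$ of one neuron are generated as follows.

1. Draw $\boldsymbol\nu_0$ from $\Pi_0$. Given $\boldsymbol\nu_s$, choose the index $\mathbf j=j$ with probability $(\boldsymbol\nu_s)_j/|\boldsymbol\nu_s|$, draw $\boldsymbol\mu$ from $\Pi_{\mathbf j}$, and set $\boldsymbol\nu_{s+1}=\boldsymbol\nu_s-e_{\mathbf j}+\boldsymbol\mu$.
2. Stop at an independent time $\mathbf S$ with $\mathbb P(\mathbf S=s)=(1-\beta)\beta^s$, $s\ge0$. Write $\boldsymbol\nu_{\mathbf S}=e_{\mathbf i_1}+\cdots+e_{\mathbf i_{\mathbf k}}$.
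3. Draw independent uniform signs $\boldsymbol\chi_1,\ldots,\boldsymbol\chi_{\mathbf k}$ and set $\boldsymbol\alpha=\frac1{\mathbf k}\sum_l\boldsymbol\chi_le_{\mathbf i_l}$. Draw $\mathbf b$ independently and uniformly from $[0,1]$.

Denote the resulting distribution by $P$. It depends only on the templates and $\beta$, and $\|\boldsymbol\alpha\|_1\le1$ always holds.

**Theorem 1.** *Let $m\ge n$ and $\delta\in(0,1)$. Draw $(\boldsymbol\alpha_1,\mathbf b_1),\ldots,(\boldsymbol\alpha_m,\mathbf b_m)$ independently from $P$, and set*
$$\Delta=\sqrt{\frac{n\log(2em/n)+\log(1/\delta)}{m}}.$$
*With probability at least $1-\delta$, the following holds simultaneously for all pairs $(F,\ell)$ satisfying Assumptions 1–3. There are coefficients $\mathbf c_i$ such that*
$$\hat{\mathbf V}(x)=\sum_{i=1}^m\mathbf c_i\,\sigma(\boldsymbol\alpha_i^\top x-\mathbf b_i)$$
*satisfies*
$$\mathcal E(\hat{\mathbf V}-V)\le C\Delta^\gamma.\tag{1}$$
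*The numbers $C,\gamma>0$ depend only on $M,\lambda,r,L,\kappa,\beta$. If, in addition,*
$$|\ell_\nu|\le L\,3^{-|\nu|}\Pi_0(\nu),\qquad |H_{i,\nu}|\le\beta\,3^{1-|\nu|}\Pi_i(\nu)\tag{2}$$
*for all $i$ and $\nu\ne0$, then the right side of (1) can be replaced by $7L\Delta/(1-\beta)$.*

In particular, error $\epsilon$ is reached with
$$m=O\big((n+\log(1/\delta))\,\epsilon^{-p}\big),\qquad p=3/\gamma.$$
Since a single event covers all systems, the policy may be chosen after the input parameters have been drawn. Condition (2) is a small-gain condition. Under it, the rate of [3] holds with an explicit constant.

The proof is given in Subsection II-D, after five lemmas.

### C. Technical Lemmas

Assumptions 1–3 are in force throughout this subsection. For complex $z$, let $y_t$ solve
$$\dot y=zH(y)-y,\qquad y_0=y,\tag{3}$$
and set $W(z,y)=\int_0^\infty\ell(y_t)\,dt$. At $z=0$ the system is $\dot y=-y$, while $W(1,\cdot)=V$. For intermediate $z$, stability on all of $\mathcal B$ may fail. We will only need it near
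$$\mathcal K=\big([0,1]\times\{0\}\big)\cup\big(\{1\}\times\mathcal B\big).$$

**Lemma 1.** *There are $\eta\in(0,1)$ and $C_0$, depending only on $M,\lambda,r,L$, such that $W$ is holomorphic on $\mathcal D_\eta(\mathcal K)$, with $|W|\le C_0$ and*
$$y^\top\nabla_yW=\ell+zH^\top\nabla_yW.\tag{4}$$

*Proof.* On the convex set $\mathcal D_{r/2}(M\mathcal B)$, Cauchy estimates bound the first two derivatives of $H$ and $\ell$, as multilinear maps, by a number $L_1$ depending only on $L$ and $r$. Let $A=DF(0)$ and $\mathcal N(y)=F(y)-Ay$, so that $\|D\mathcal N(y)\|\le L_1\|y\|$. Differentiating the flow at the origin gives $\|e^{tA}\|\le Me^{-\lambda t}$.

Let $(z,y)$ be within $\eta$ of $(z_0,x_0)\in\mathcal K$, and let $x_t$ solve (3) for the pair $(z_0,x_0)$. Either $x_t\equiv0$ or $z_0=1$, so $\|x_t\|\le Me^{-\lambda t}$. The matrix $A_0=z_0A-(1-z_0)I$ satisfies $\|e^{tA_0}\|\le Me^{-\lambda t}$, because $\lambda\le1$. The difference $d_t=y_t-x_t$ obeys
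$$\dot d_t=A_0d_t+z_0\big(\mathcal N(y_t)-\mathcal N(x_t)\big)+(z-z_0)H(y_t).$$

Put $u(t)=e^{\lambda t/2}\|d_t\|$. While $u<r/2$, the point $y_t$ lies in $\mathcal D_{r/2}(M\mathcal B)$, and both $\|x_t\|$ and $\|y_t\|$ are at most $2Me^{-\lambda t/2}$. Variation of constants then gives
$$u(t)\le M\eta+2M^2L_1\int_0^te^{-\lambda(t-s)/2}\big(e^{-\lambda s/2}u(s)+\eta\big)\,ds.$$
With $a=4M^2L_1/\lambda$, Grönwall's inequality yields $u(t)\le\eta(M+a)e^a$. Choose $\eta=re^{-a}/(4(M+a))$. Then $u\le r/4$, so the solution exists and these bounds hold for all time.

It follows that $|\ell(y_t)|\le2ML_1e^{-\lambda t/2}$. The integral defining $W$ converges uniformly and has a holomorphic integrand. Hence $W$ is holomorphic and bounded by $C_0=4ML_1/\lambda$. Differentiating $W(z,y_t)=\int_t^\infty\ell(y_s)\,ds$ at $t=0$ gives (4). ∎

Since $W(z,0)=0$, near the origin we can write
$$W(z,y)=\sum_{s\ge0,\,k\ge1}z^sW_{s,k}(y),$$
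where $W_{s,k}$ is a homogeneous polynomial of degree $k$. The branching process samples these terms. Along the process, define the weights
$$\mathbf Z_0=\frac{\ell_{\boldsymbol\nu_0}}{\Pi_0(\boldsymbol\nu_0)},\qquad \mathbf Z_{s+1}=\mathbf Z_s\frac{H_{\mathbf j,\boldsymbol\mu}}{\Pi_{\mathbf j}(\boldsymbol\mu)},$$
where $(\mathbf j,\boldsymbol\mu)$ is the choice that leads from $\boldsymbol\nu_s$ to $\boldsymbol\nu_{s+1}$.

**Lemma 2.** *For all $s\ge0$ and $k\ge1$,*
$$W_{s,k}(y)=\frac1k\,\mathbb E\big[\mathbf Z_s\,y^{\boldsymbol\nu_s}\,\mathbb 1(|\boldsymbol\nu_s|=k)\big].$$
*Furthermore, $|\mathbf Z_s|\le\kappa^{|\boldsymbol\nu_s|+s}$, and $\mathbf Z_s=0$ when $|\boldsymbol\nu_s|=1$. Under (2), $|\mathbf Z_s|\le L\beta^s3^{-|\boldsymbol\nu_s|}$.*

*Proof.* Let $W_s=\sum_kW_{s,k}$. Equation (4) says that
$$y^\top\nabla W_0=\ell,\qquad y^\top\nabla W_{s+1}=H^\top\nabla W_s.$$
The operator $y^\top\nabla$ multiplies each term of degree $k$ by $k$. This gives the formula for $s=0$. Next, as formal power series,
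$$H^\top\nabla\frac{y^\nu}{|\nu|}=\sum_j\frac{\nu_j}{|\nu|}\sum_\mu H_{j,\mu}\,y^{\nu-e_j+\mu}=\mathbb E\Big[\frac{H_{\mathbf j,\boldsymbol\mu}}{\Pi_{\mathbf j}(\boldsymbol\mu)}\,y^{\boldsymbol\nu_{s+1}}\,\Big|\,\boldsymbol\nu_s=\nu\Big].$$
Assumption 3 ensures that no nonzero coefficient has template probability zero. The formula follows by induction. Degrees never decrease, so each coefficient involves only finitely many terms.

The bounds on $\mathbf Z_s$ follow by induction from $|\boldsymbol\nu_{s+1}|=|\boldsymbol\nu_s|+|\boldsymbol\mu|-1$. If $|\boldsymbol\nu_s|=1$, then $|\boldsymbol\nu_0|=1$, and $\mathbf Z_0=0$ because $\nabla\ell(0)=0$. ∎

The series for $W$ need not converge at $z=1$ and $y\in\mathcal B$. We sum it along a curve that keeps the state small until the deformation is almost complete.

**Lemma 3.** *There are an integer $K\ge1$, numbers $\theta>1$ and $C_1$, and weights $w_{j,N}\in[0,1]$, all depending only on $M,\lambda,r,L$, with the following properties. The weights vanish for $j>N$, and for every integer $N\ge0$ the polynomial*
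$$p_N=\sum_{s,k}w_{s+Kk,N}\,W_{s,k}$$
*satisfies $\mathcal E(p_N-V)\le C_1\theta^{-N}$.*

*Proof.* Choose $K$ with $(1-\eta/2)^K\le\eta/2$, and set $\rho=\eta/(12K)$. Let $z_0\in[0,1]$ and $x\in\mathcal B$. If $z_0\le1-\eta/2$, the point $(z_0,z_0^Kx)$ is within $\eta/2$ of $(z_0,0)\in\mathcal K$. Otherwise, it is within $\eta/2$ of $(1,z_0^Kx)\in\mathcal K$. If $|z-z_0|<\rho$ and $\|y-x\|<\rho$, then $(1+\rho)^K\le e$ gives
$$\|z^Ky-z_0^Kx\|\le e\rho+eK\rho<\eta/2.$$
By Lemma 1, $U(z,y)=W(z,z^Ky)$ is therefore holomorphic and bounded by $C_0$ on $\mathcal D_\rho([0,1])\times\mathcal D_\rho(\mathcal B)$.

We now use a logarithmic map as in [11, Lemma 2.2.3] and [12]. Set
$$\omega=\frac\rho2,\qquad a=1-e^{-1/\omega},\qquad\theta=\frac{1-e^{-1-1/\omega}}{a},\qquad\psi(\zeta)=-\omega\log(1-a\zeta).$$
Then $\psi(0)=0$, $\psi(1)=1$, and $\theta>1$. For $|\zeta|\le\theta$, the number $1-a\zeta$ has positive real part and modulus in $[e^{-1-1/\omega},2]$. Hence $\operatorname{Re}\psi\in[-\omega,1+\omega]$ and $|\operatorname{Im}\psi|\le\pi\omega/2$. In particular, $\psi(\zeta)\in\mathcal D_\rho([0,1])$.

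Fix $y\in\mathcal D_\rho(\mathcal B)$. The $l$-th Taylor coefficient of $\zeta\mapsto U(\psi(\zeta),y)$ has modulus at most $C_0\theta^{-l}$. So its Taylor polynomial of degree $N$, evaluated at $\zeta=1$, is within $C_0\theta^{-N}/(\theta-1)$ of $W(1,y)$.

For small $z$ we have $U(z,y)=\sum z^{s+Kk}W_{s,k}(y)$. The value of that Taylor polynomial is therefore $p_N(y)$, where $w_{j,N}$ is the sum of the coefficients of $\psi^j$ of order at most $N$. The coefficients of $\psi^j$ are nonnegative, sum to $1$, and vanish below order $j$. This gives the properties of the weights. The error bound holds on all of $\mathcal D_\rho(\mathcal B)$, so a Cauchy estimate finishes the proof with $C_1=C_0/(\rho(\theta-1))$. ∎

Next we write $p_N$ as an average of neurons drawn from $P$.

**Lemma 4.** *There is a random variable $\mathbf g$, defined jointly with $(\boldsymbol\alpha,\mathbf b)\sim P$, such that in the interior of $\mathcal B$,*
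$$p_N(x)=\mathbb E[\mathbf g\,\sigma(\boldsymbol\alpha^\top x-\mathbf b)],\qquad\nabla p_N(x)=\mathbb E[\mathbf g\,\boldsymbol\alpha\,\mathbb 1(\boldsymbol\alpha^\top x\ge\mathbf b)].\tag{5}$$
*It satisfies $|\mathbf g|\le\frac2{1-\beta}(3\kappa/\beta)^N$. Under (2), $|\mathbf g|\le\frac{2L}{1-\beta}$.*

*Proof.* Condition on the branching process, with $\boldsymbol\nu_{\mathbf S}=\nu$ and $|\nu|=k\ge2$. Let $\boldsymbol\chi=\prod_l\boldsymbol\chi_l$. Expanding the power gives the polarization identity
$$\frac{k!}{k^k}x^\nu=\mathbb E[\boldsymbol\chi(\boldsymbol\alpha^\top x)^k]=2\,\mathbb E[\boldsymbol\chi\,\sigma(\boldsymbol\alpha^\top x)^k].$$
The last step uses $u^k=\sigma(u)^k+(-1)^k\sigma(-u)^k$ and symmetry under reversing all signs. For $u\le1$,
$$\sigma(u)^k=k(k-1)\int_0^1b^{k-2}\sigma(u-b)\,db.$$
By Lemma 2, the first identity in (5) now holds with
$$\mathbf g=\frac{w_{\mathbf S+K\mathbf k,N}\,\mathbf Z_{\mathbf S}}{(1-\beta)\beta^{\mathbf S}}\cdot\frac{2(\mathbf k-1)\mathbf k^{\mathbf k}}{\mathbf k!}\,\boldsymbol\chi\,\mathbf b^{\mathbf k-2},$$
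where $\mathbf g=0$ if $\mathbf k=1$.

Stirling's formula gives $(k-1)k^k/k!\le e^k\sqrt{k/(2\pi)}\le3^k$. Also, $\mathbf g=0$ unless $\mathbf S+\mathbf k\le N$. Both bounds now follow from Lemma 2. Finally, $\mathbb P(\mathbf b=\boldsymbol\alpha^\top x)=0$, so we may differentiate under the expectation. ∎

The last lemma replaces the average by a finite sum. Its counting step follows [3, Lemma 3]. We add a duality argument, familiar from the approximation of zonoids [14], so that one event covers every $\mathbf g$.

**Lemma 5.** *With probability at least $1-\delta$, the samples in Theorem 1 have the following property. For every polynomial $p$ that has a representation (5) with $|\mathbf g|\le G$, there are coefficients $|\mathbf c_i|\le G/m$ such that $\mathcal E(\hat{\mathbf V}-p)\le3G\Delta$.*

*Proof.* Let $\mathcal H$ consist of the functions
$$h_{x,v}(\alpha,b)=(v^\top\alpha)\,\mathbb 1(\alpha^\top x\ge b),$$
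where $x$ is a rational interior point of $\mathcal B$ and $v\in\{-1,1\}^n$. They are bounded by $1$ when $\|\alpha\|_1\le1$. Write $\mathbf h_i=h(\boldsymbol\alpha_i,\mathbf b_i)$, and set
$$\boldsymbol\xi=\sup_{h\in\operatorname{conv}\mathcal H}\Big(\mathbb E|h(\boldsymbol\alpha,\mathbf b)|-\frac1m\sum_i|\mathbf h_i|\Big).$$

We use standard facts from [15, Chs. 6 and 26]. By symmetrization, $\mathbb E\boldsymbol\xi$ is at most twice the expected Rademacher complexity of $\{|h|:h\in\operatorname{conv}\mathcal H\}$. This complexity is not increased by composing with a $1$-Lipschitz function or by taking convex hulls. So, with independent uniform signs $\boldsymbol\varepsilon_i$,
$$\mathbb E\boldsymbol\xi\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1m\sum_i\boldsymbol\varepsilon_i\mathbf h_i.$$

The sets $\{(\alpha,b):\alpha^\top x\ge b\}$ have VC-dimension at most $n$. Indeed, on $n+1$ points the values $\alpha_i^\top x-b_i$ satisfy a nontrivial affine relation, which excludes a sign pattern. By Sauer's lemma, $(\mathbf h_1,\ldots,\mathbf h_m)$ takes at most $2^n(em/n)^n$ values as $h$ ranges over $\mathcal H$. Massart's lemma bounds the Rademacher complexity of $T$ vectors in $[-1,1]^m$ by $\sqrt{2\log(T)/m}$.

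Changing one sample changes $\boldsymbol\xi$ by at most $1/m$. So, by McDiarmid's inequality, with probability at least $1-\delta$,
$$\boldsymbol\xi\le2\sqrt{\frac{2n\log(2em/n)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}\le3\Delta.$$

Fix samples in this event, and scale so that $G=1$. For any finite $\mathcal H'\subset\mathcal H$, the minimax theorem gives
$$\min_{c\in[-1,1]^m}\ \max_{h\in\operatorname{conv}\mathcal H'}\Big(\mathbb E[\mathbf gh]-\frac1m\sum_ic_i\mathbf h_i\Big)=\max_{h\in\operatorname{conv}\mathcal H'}\Big(\mathbb E[\mathbf gh]-\frac1m\sum_i|\mathbf h_i|\Big)\le\boldsymbol\xi.$$
By compactness, one vector $c$ works for all of $\mathcal H$. Take $\mathbf c_i=c_i/m$ and maximize over $v$. This gives $\|\nabla p-\nabla\hat{\mathbf V}\|_1\le3\Delta$ at every rational interior point off the neurons' hyperplanes, and hence almost everywhere by continuity. Both functions vanish at the origin, so also $|p-\hat{\mathbf V}|\le3\Delta$ on $\mathcal B$. ∎

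### D. Proof of Theorem 1

Work on the event of Lemma 5, which does not depend on $(F,\ell)$. Set $R=3\kappa/\beta$. For every $N$, Lemmas 3–5 give a network with
$$\mathcal E(\hat{\mathbf V}-V)\le C_1\theta^{-N}+\frac6{1-\beta}R^N\Delta.$$
Let $\gamma=\log\theta/\log(R\theta)$. If $\Delta\le1$, take $N=\lfloor\log(1/\Delta)/\log(R\theta)\rfloor$. Then $\theta^{-N}\le\theta\Delta^\gamma$ and $R^N\Delta\le\Delta^\gamma$, so (1) holds with $C=C_1\theta+6/(1-\beta)$. If $\Delta>1$, the zero network suffices, because $p_0=0$.

Under (2), the second term can be replaced by $6L\Delta/(1-\beta)$ for every $N$. Choose $N$ so large that the first term is at most $L\Delta/(1-\beta)$. ∎

## III. Application to Optimal Control

### A. General Theory

An optimal policy generally depends on every state and is not known in advance. So it is not evident that Theorem 1 applies to it. We show that it does for the problem
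$$V^*(x_0)=\min_u\frac1n\int_0^\infty\Big(q(x_t)+\frac12\|u_t\|_2^2\Big)dt,\qquad\dot x=Ax+Bu,$$
where the states are the nodes of a connected graph with distance $d$.

**Assumption 4.** There is $\Lambda\ge1$ with the following properties.

- Every graph ball of radius $\varrho$ has at most $\Lambda(1+\varrho)^\Lambda$ nodes.
- $A_{ij}=(BB^\top)_{ij}=0$ when $d(i,j)>1$.
- There is a gain $J$ with $\|A\|_2,\|B\|_2,\|J\|_2\le\Lambda$ and $\|e^{t(A-BJ)}\|_2\le\Lambda e^{-t/\Lambda}$.
- $q(0)=0$, $\nabla q(0)=0$, and $\nabla^2q\succeq I/\Lambda$ on $\mathbb R^n$.
- $q$ is holomorphic on $\mathcal D_{1/\Lambda}(\mathbb R^n)$, where $|\partial_i\partial_jq|\le\Lambda\,\mathbb 1(d(i,j)\le1)$.

For example, take a grid of fixed dimension, $B=I$, any local $A$ with bounded entries, stable or not, and
$$q(x)=\sum_ix_i^2+\sum_{d(i,j)=1}\log\cosh(x_i-x_j).$$

To sample the template $\Pi_i$, choose $k\ge1$ with probability $2^{-k}$. Run $k$ steps of a random walk from $i$ that moves from $j$ to $l$ with probability proportional to $(1+d(j,l))^{-\Lambda-2}$. Return the multi-index of the $k$ positions reached. Set $\Pi_0=\frac1n\sum_{i=1}^n\Pi_i$.

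**Theorem 2.** *Under Assumption 4, the optimal closed-loop system and its running cost satisfy Assumptions 1–3 for these templates, with constants depending only on $\Lambda$. Consequently, (1) holds for $V^*$, with $C$ and $\gamma$ depending only on $\Lambda$ and $\beta$.*

Spatial decay of optimal feedback is known for linear-quadratic problems [16]; see [17] for a nonlinear result about perturbations of the zero solution. Here we need decay for Taylor coefficients of every order.

### B. Proof of Theorem 2

Below, $C$ and $c$ denote positive constants that depend only on $\Lambda$.

*Step 1: the linear boundary value problem.* Let $Q(t)$ be measurable, real, and symmetric, with $Q\succeq I/\Lambda$ and $|Q_{ij}|\le\Lambda\mathbb 1(d(i,j)\le1)$. Define an operator from $H^1(\mathbb R_+)^{2n}$ to $L^2(\mathbb R_+)^{2n}\times\mathbb R^n$, with their Hilbert norms, by
$$\mathcal L_Q(x,\xi)=\big(\dot x-Ax+BB^\top\xi,\ \ \dot\xi+A^\top\xi+Qx,\ \ x(0)\big)=:(a,b,x_0).$$
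Let $X$ and $Y$ be the norms of $(x,\xi)$ and $(a,b,x_0)$. Integrating $\frac d{dt}(\xi^\top x)$ gives
$$\int_0^\infty\big(\|B^\top\xi\|_2^2+x^\top Qx\big)dt=\xi(0)^\top x_0+\int_0^\infty(\xi^\top a+x^\top b)\,dt\le CXY.$$
The equation for $\xi$ gives
$$\xi(t)=\int_t^\infty e^{(s-t)(A-BJ)^\top}\big(J^\top B^\top\xi+Qx-b\big)(s)\,ds.$$
These two facts bound $x$ and $\xi$ in $L^2$ by $C(\sqrt{XY}+Y)$. The differential equations then bound their derivatives in the same way. Thus $X\le C(\sqrt{XY}+Y)$, and so $X\le CY$.

The same estimate holds, with the same $J$, when $(A,B)$ is replaced by $(zA-(1-z)I,\,zB)$ for $z\in[0,1]$. At $z=0$, the equations $\dot x+x=a$ and $\dot\xi-\xi=b-Qx$ can be solved in turn. By the method of continuity, $\mathcal L_Q$ is invertible, and its inverse has norm at most $C$. We extend it to complex data by linearity.

*Step 2: decay in space and time.* We use exponential conjugation, as in [18]. Fix a node $j$, and let $D(t)=\operatorname{diag}_i(e^{\mu(t+d(i,j))})$. The matrices $A$, $BB^\top$, and $Q$ have bounded entries supported on $d\le1$, and the degrees are bounded. Hence $D\mathcal L_QD^{-1}$ differs from $\mathcal L_Q$ by an operator of norm at most $C\mu$. For a small $\mu\in(0,1]$ depending only on $\Lambda$, its inverse also has norm at most $C$.

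For scalar functions of time, put $\|u\|_{\mathcal X}=\|e^{\mu t}u\|_{H^1}$ and $\|u\|_{\mathcal Y}=\|e^{\mu t}u\|_{L^2}$. Apply the preceding bound to data supported at node $j$, use uniqueness in $H^1$, and sum over $j$. For $(x,\xi)=\mathcal L_Q^{-1}(0,b,x_0)$ this gives
$$\|x_i\|_{\mathcal X}+\|\xi_i\|_{\mathcal X}\le C\sum_je^{-\mu d(i,j)}\big(\|b_j\|_{\mathcal Y}+|x_{0,j}|\big).\tag{6}$$
Polynomial growth implies $\sum_je^{-\mu d(i,j)/2}\le C$. We also have $\sup_te^{\mu t}|u(t)|\le\|u\|_{\mathcal X}$ and $\|uv\|_{\mathcal X}\le C\|u\|_{\mathcal X}\|v\|_{\mathcal X}$.

*Step 3: stability.* The constraint map $(x,u)\mapsto(\dot x-Ax-Bu,\,x(0))$ on $H^1\times L^2$ is onto, as is seen by taking $u=-Jx$. The cost is strictly convex and coercive on the feasible set, so it has a unique minimizer. The Lagrange multiplier rule gives $\xi\in H^1$ with $u=-B^\top\xi$ and
$$\dot x=Ax-BB^\top\xi,\qquad\dot\xi=-A^\top\xi-\nabla q(x).\tag{7}$$

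The difference of two real $H^1$ solutions of (7) solves the linear equations of Step 1 with $a=b=0$, where $Q$ is an averaged Hessian of $q$. So the solution is unique for each $x_0$. Comparing it with the zero solution and using (6) gives
$$\|x_t\|+\|\xi_t\|\le Ce^{-\mu t}\|x_0\|.$$
Set $\Xi(x_0)=\xi(0)$. Uniqueness gives $\xi_t=\Xi(x_t)$. Thus $V^*$ is the value function of
$$F=Ax-BB^\top\Xi,\qquad\ell=\tfrac1n\big(q+\tfrac12\Xi^\top BB^\top\Xi\big).$$
Together with the regularity proved next, this gives Assumption 1.

*Step 4: analyticity.* Fix a real solution of (7), and let $Q(t)=\nabla^2q(x_t)$. For a complex change $h$ in the initial state, the change in the solution should satisfy
$$(\tilde x,\tilde\xi)=\mathcal L_Q^{-1}\big(0,-\mathcal R(\tilde x),h\big),\qquad\mathcal R(\tilde x)=\nabla q(x+\tilde x)-\nabla q(x)-Q\tilde x.\tag{8}$$
Use the norms $\max_i\|\cdot\|_{\mathcal X}$ and $\max_i\|\cdot\|_{\mathcal Y}$. Each $\mathcal R_i$ involves boundedly many coordinates, and Cauchy estimates bound the third derivatives of $q$. So $\mathcal R$ is $C\omega$-Lipschitz on a ball of small radius $\omega$.

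By (6), for suitable $\omega$ and $r$ depending only on $\Lambda$, the map in (8) is a contraction of that ball whenever $\|h\|<r$. Its fixed point is holomorphic in $h$. For real $h$ it is real, so it gives the solution of Step 3. These local extensions of $\Xi$ agree on overlaps by the identity theorem. They satisfy $\|\Xi(x_0+h)\|\le C\|x_0\|+\omega$, which proves Assumption 2.

*Step 5: Taylor coefficients.* Let $\tau(i,\nu)$ be the length of a shortest closed walk from $i$ that visits the support of $\nu$. For a power series $u=\sum_{\nu\ne0}u_\nu h^\nu$ with coefficients in $\mathcal X$, set
$$\|u\|_{(i)}=\sum_\nu\|u_\nu\|_{\mathcal X}\,r^{|\nu|}e^{\mu\tau(i,\nu)/4}.$$
For scalar coefficients, use absolute values instead. Concatenating walks shows that
$$\|uv\|_{(i)}\le C\|u\|_{(i)}\|v\|_{(i)},\qquad\|u\|_{(i)}\le e^{\mu d(i,j)/2}\|u\|_{(j)}.\tag{9}$$

Consider (8) at the zero solution, for vectors of power series with the norm $\max_i\|u_i\|_{(i)}$. By (6) and (9), $\mathcal L_Q^{-1}$ is bounded by $C$ in this norm. The datum $h$ has norm $r$. Each $\mathcal R_i$ is a power series in boundedly many neighboring coordinates. It starts at order two, and its coefficients of order $l$ are at most $C^l$. By (9), $\mathcal R$ is again $C\omega$-Lipschitz on a small ball.

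After decreasing $\omega$ and $r$, we obtain a fixed point in this space. By uniqueness, it is the Taylor series of the solution in Step 4. Therefore $\|\Xi_i\|_{(i)}\le C$.

Write $\ell=\frac1n\sum_i\ell_i$, where
$$\ell_i=x_i\int_0^1\partial_iq(sx)\,ds+\tfrac12\Xi_i\,(BB^\top\Xi)_i.$$
By (9), $\|H_i\|_{(i)}$ and $\|\ell_i\|_{(i)}$ are at most $C$. So the coefficients of $H_i$ and $\ell_i$ are at most $Cr^{-|\nu|}e^{-\mu\tau(i,\nu)/4}$.

It remains to bound the templates from below. The normalizing sums of the random walk are at most $2\Lambda$, so its transition probabilities are at least $ce^{-\mu d(j,l)/4}$. List the entries of $\nu$ in the order of a shortest closed walk, with repeated entries adjacent. The probability of this one list shows that
$$\Pi_i(\nu)\ge(c/2)^{|\nu|}e^{-\mu\tau(i,\nu)/4}.$$
Assumption 3 follows. ∎

## IV. Lower Bounds

In this section, networks may also have an affine term.

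The linear dependence on $n$ in Theorem 1 is optimal. Take $F(x)=-x$ and $\ell=\|x\|_2^2/n$, so that $V=\|x\|_2^2/(2n)$. If $m\le n/2$, a vertex $x$ of the polytope $\{x\in\mathcal B:\alpha_i^\top x=0\text{ for all }i\}$ has at least $n/2$ entries equal to $\pm1$. The network is affine on the line through $\pm x$, while $V(x)+V(-x)-2V(0)\ge1/2$. So its error is at least $1/8$.

### A. Features That Ignore the Graph

**Theorem 3.** *Let $k\ge2$ be a power of two, and let $n\ge2k$. There is a family of systems with quadratic dynamics and cost $\ell=x_1^2$, each satisfying Assumptions 1–3 with absolute constants and (2) with $\beta=1/2$ and $L=9$ for its own templates, that has the following property.*

*Let $\boldsymbol\Phi_1,\ldots,\boldsymbol\Phi_m$ be random functions whose law does not depend on the system. Suppose that for each system in the family, with probability at least $1/2$, their span contains a function within $48^{-k}$ of $V$ everywhere on $\mathcal B$. Then*
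$$m+1\ge\frac13\binom{n-k+1}{k}.$$

For error $1/n$, this forces $m=n^{\Omega(\log n)}$, whereas Theorem 1 needs $O(n^3\log n)$ neurons. It applies in particular to the uniform sampling in [3]. The final dimension count in the proof is standard; see [19].

*Proof.* Let $k=2^D$. Form a complete binary tree with internal nodes $1,\ldots,k-1$ and root $1$. Its leaves are an arbitrary set $S$ of $k$ other nodes. An internal node $i$ with children $i',i''$ obeys $\dot x_i=-x_i+\frac16x_{i'}x_{i''}$. Every other node obeys $\dot x_i=-x_i$. The assumptions hold with point-mass templates, $M=r=\kappa=1$, and $\lambda=5/6$.

Start the root at $1$, the other internal nodes at $0$, and all remaining nodes at $\pm1$. A non-root node at height $h$ then equals the product of the signs of its leaves times
$$y_h(t)=a_he^{-t}(1-e^{-t})^{2^h-1},\qquad a_0=1,\quad a_{h+1}=\frac{a_h^2}{6(2^{h+1}-1)}.$$
Induction gives $a_h\ge2^h24^{1-2^h}$. The root equals $e^{-t}+\chi_S\,y_D(t)$, where $\chi_S$ is the product of the initial signs in $S$. On these initial states, therefore,
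$$V=\text{const}+\frac{2a_D}{k(k+1)}\chi_S,\qquad\frac{2a_D}{k(k+1)}\ge48^{1-k}.$$

Whenever the approximation succeeds, $\chi_S$ is within $1/48$ of the span of $1,\boldsymbol\Phi_1,\ldots,\boldsymbol\Phi_m$. Under uniformly random signs, its orthogonal projection onto this span then has squared norm at least $2/3$. The functions $\chi_S$ are orthonormal, so these squared norms sum to at most $m+1$. Taking expectations finishes the proof. ∎

### B. Networks with Trained Input Parameters

For $n=2D$, let $s(x)=\frac1D\sum_{i=1}^Dx_ix_{D+i}$. The next result shows that polynomial width forces analyticity.

**Theorem 4.** *Let $v$ be Lipschitz on $[-1,1]$, and let $C,p\ge1$. Suppose that for every even $n$ and every $\epsilon\in(0,1]$, some shallow ReLU network with at most $C(n/\epsilon)^p$ neurons is within $\epsilon$ of $v\circ s$ on $\mathcal B$ and is $C$-Lipschitz there with respect to $\|\cdot\|$. Then $v|_{[-1/2,1/2]}$ extends holomorphically to an open ellipse that contains $[-\frac12,\frac12]$ and the disc $|s|\le1/(12p)$.*

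No bound on the parameters is assumed. If the error is measured by $\mathcal E$, the Lipschitz condition is automatic after increasing $C$, because $\|\nabla s\|_1\le2$.

*Proof.* Merge neurons that share a hyperplane, and absorb those that are affine on $\mathcal B$ into the affine term. The network becomes
$$\hat V(x)=a^\top x+a_0+\sum_{i=1}^mc_i|\alpha_i^\top x-b_i|,\qquad\|\alpha_i\|_1=1,\quad|b_i|<1,$$
with distinct hyperplanes. The gradient jumps by $2c_i\alpha_i$ across the $i$-th hyperplane, so $|c_i|\le C$.

For $s\in[-1,1]$, let the pairs $(\mathbf x_i,\mathbf x_{D+i})$ be independent, taking each value $(u,u')\in\{-1,1\}^2$ with probability $(1+suu')/4$. For real $\omega$,
$$\mathbb E\,e^{\sqrt{-1}\,\omega^\top\mathbf x}=\prod_{i=1}^D\big(\cos\omega_i\cos\omega_{D+i}-s\sin\omega_i\sin\omega_{D+i}\big).$$
By the Cauchy–Schwarz inequality, this polynomial in $s$ has modulus at most $1$ on the complex unit disc. On $[-2,2]$,
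$$|u|=1-\frac8{\pi^2}\sum_{l\ge1,\ l\text{ odd}}\frac{\cos(l\pi u/2)}{l^2},$$
and the absolute values of the coefficients sum to $2$. Since $\mathbb E\mathbf x=0$, the polynomial $\mathbb E\hat V(\mathbf x)-a_0$ is bounded by $2Cm$ on the unit disc. Truncating it at degree $N$ changes it by at most $2Cm2^{-N}$ on $[-\frac12,\frac12]$.

The variable $s(\mathbf x)$ has mean $s$ and variance at most $1/D$. Hence, on $[-\frac12,\frac12]$, some polynomial of degree at most $N$ approximates $v$ within
$$\epsilon+\operatorname{Lip}(v)D^{-1/2}+2Cm2^{-N}.$$
Take $l=\lfloor N/(3p+1)\rfloor$, $D=4^l$, and $\epsilon=2^{-l}$. The error is then $O(\varrho^{-N})$, where $\varrho=2^{1/(3p+1)}$.

By Bernstein's theorem [20, Ch. 8], a function with this rate of polynomial approximation extends holomorphically to the open ellipse with foci $\pm\frac12$ and semi-minor axis $(\varrho-\varrho^{-1})/4$. That axis is at least $\log(2)/(6p+2)>1/(12p)$. ∎

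Theorem 4 has three consequences. For the first two, take $\dot x=-x$ and $\ell=h\circ s$. Then $V=v\circ s$, where $2sv'(s)=h(s)$.

*The exponent cannot be universal.* Let $h(s)=\tanh^2(\vartheta s)$. To sample $\Pi_0$, choose $k$ with probability $2^{-k}$ and draw $k$ independent uniform pairs $\{i,D+i\}$. Assumptions 1–3 then hold with constants depending only on $\vartheta$. Since $h$ has a pole of modulus $\pi/(2\vartheta)$, every valid exponent $p\ge1$ satisfies $p\ge\vartheta/(6\pi)$. So a rate $m^{-1/2}$ with constants polynomial in $n$ is false in general.

*Smoothness is not enough.* For the infinitely differentiable function $h(s)=e^{-1/s^2}$, no width polynomial in $n/\epsilon$ suffices.

*Nonconvex optimal control can be harder than policy evaluation.* Add one state with $\dot y=-y+u$, and use the analytic cost $\vartheta s(x)^2\cos^2y+y^2+u^2$. The optimal value is a Lipschitz function of $(s,y)\in[-1,1]^2$ that does not depend on $n$. Let $v(s)$ be its restriction to $y=0$.

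If $\vartheta s^2\le1$, the running cost is at least $\vartheta s(x_t)^2$, with equality for $u=0$. So $v(s)=\vartheta s^2/4$ near the origin. At $s=1/2$, the control $u_t=e^{-t}$ has cost
$$\frac\vartheta{16}+\frac34-\frac\vartheta4\int_0^\infty e^{-4t}\sin^2(te^{-t})\,dt,$$
which is below $\vartheta/16$ for large $\vartheta$. Thus $v$ is not analytic on $[-\frac12,\frac12]$. Restricting networks to $y=0$ shows that no polynomial width suffices for this optimal value function.

## V. Conclusion

For exponentially stable analytic network systems, the approximation assumption of continuous-time policy evaluation holds with a number of random ReLU neurons that is linear in the dimension and polynomial in the inverse error. The input parameters depend only on the interconnection, and one draw serves every such system and policy. The same width suffices for convex optimal control on graphs of polynomial growth.

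Outside the small-gain regime (2), the result is about complexity and does not give practical widths. Our bound on the exponent $p$ is doubly exponential in the system constants, while the lower bound is only linear in a gain. Closing this gap, and learning the output parameters from noisy trajectories with the same uniform guarantee, remain open.
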